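\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Jth}{J^{\mathrm{th}}}

\title{Transmission scheduling against an eavesdropper:\\ how far are thresholds from the best causal policy?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sensor sends state estimates of a linear plant with spectral radius at most one over a memoryless packet dropping link, and an eavesdropper overhears them over an independent link of the same kind. The goal is to minimize the long-run error of the legitimate estimator while the eavesdropper's error stays above a given level. Lu, Leong and Quevedo optimized this trade-off over threshold policies. We treat all causal policies based on the legitimate estimator's receptions, and show that requiring the sensor to retransmit until success does not change the optimal value. If the system matrix is normal, randomized thresholds retain, at the same estimation cost, $3/4$ of the optimal increase in the eavesdropper's error, and this constant is best possible. Over all plants of dimension $n_s$ with spectral radius at most one, the worst-case fraction is $e^{-\Theta(n_s)}$. For a marginally stable system matrix with bounded powers and two lossy links, we give an explicit adaptive policy that is optimal up to an additive constant at every privacy level, whereas the loss of the best threshold grows linearly with that level.
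\end{abstract}

\section{Introduction}
A wireless sensor that reports to a remote estimator also reports to anyone listening nearby. When encryption is too costly, the sensor can still choose when to transmit. Silence degrades both estimates, but only the legitimate estimator provides feedback, so a good schedule can degrade the eavesdropper's estimate more.

For unstable plants, the eavesdropper's expected error can be made unbounded while the estimator's stays bounded. This was shown under conditions on the links, first with random withholding \cite{tsiamis} and then with thresholds \cite{leong}. The latter work also proves that the optimal finite-horizon policy is a threshold depending on time and on a belief about the eavesdropper. Structural results with noise injection and with encryption appear in \cite{wang21,wang22}, and attacks on the acknowledgments are studied in \cite{hacking}. In status updating, transmission probabilities or rates have been optimized against an eavesdropper \cite{chen,crosara,li}. Coding the packets \cite{coding} is another option, which we do not consider.

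The closest work is that of Lu, Leong and Quevedo \cite{lu} on stable and marginally stable plants. They let the sensor transmit whenever the estimator's covariance reaches a fixed threshold. They derive a recursion for the stationary law of the eavesdropper's covariance, prove monotonicity in the threshold, and find the best threshold by bisection, with an optimality gap that vanishes as a truncation horizon grows. Their comparison is among thresholds only. We know of no earlier bound on the distance from the best threshold to the best policy.

This paper studies the same constrained problem over all causal policies. For plants with spectral radius at most one, we obtain the following results.
\begin{itemize}
\item[1)] Thresholds can be evaluated in closed form, which removes the truncation gap of \cite{lu} (Theorem \ref{thm:closed}).
\item[2)] Policies that wait after each delivery and then transmit until the next delivery have the same optimal value as all policies (Theorem \ref{thm:persistent}).
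\item[3)] At the same estimation cost, randomized thresholds retain a fraction $1/\Gamma$ of the optimal increase in the eavesdropper's error. Here $\Gamma=1$ if either link is lossless, $\Gamma=4/3$ if the system matrix is normal, and $\Gamma=e^{O(n_s)}$ in general, where $n_s$ is the state dimension (Theorem \ref{thm:main}). Neither $4/3$ nor the exponential order can be improved (Theorem \ref{thm:sharp}).
\item[4)] If the system matrix has spectral radius one and bounded powers, and both links are lossy, an explicit policy is optimal up to an additive constant. The optimal trade-off has a closed-form asymptotic slope, strictly better than that of thresholds (Theorem \ref{thm:marginal}).
\end{itemize}
The proofs assign the eavesdropper's error to the idle slots that cause it. They also use several known techniques: Lagrange multipliers for constrained decision processes \cite{altman}, the lattice exchange argument of Topkis \cite{topkis}, completion of squares under multiplicative noise \cite{athans}, and rounding with triangular dither \cite{gray}. Waiting after a delivery is a familiar device in age minimization \cite{sun}.

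Section 2 states the problem. Section 3 analyzes the eavesdropper's error, and Section 4 optimizes over all policies. Section 5 gives numerical examples and Section 6 concludes. Proofs are in the appendices.

\textit{Notations}: $X^\top$, $\tr X$, $\rho(X)$ and $\|X\|$ are the transpose, trace, spectral radius and spectral norm of $X$. A real matrix is normal if $XX^\top=X^\top X$. We write $\mathbb N=\{0,1,\dots\}$, $v^+=\max(v,0)$, and $\wedge,\vee$ for the componentwise minimum and maximum.

\section{Problem formulation}
\subsection{System model}
We use the model of \cite{lu}. The plant is
\[
x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,
\]
where $x_k\in\mathbb R^{n_s}$, $(A,C)$ is detectable, and the noises are independent, white and Gaussian with covariances $Q>0$ and $R>0$. Throughout, $\rho(A)\le1$. The sensor runs a steady-state Kalman filter with posterior covariance $\bar P$.

In slot $k$ the sensor either transmits its current estimate ($\nu_k=1$) or stays idle ($\nu_k=0$). A transmission reaches the estimator with probability $\lambda\in(0,1]$ and the eavesdropper with probability $\lambda_e\in(0,1]$, and all these events are independent. Put $\theta=1-\lambda_e$. A \emph{policy} chooses $\nu_k$ from the estimator's receptions in slots $1,\dots,k-1$ and an independent random seed. It observes neither the plant nor the eavesdropper's receptions. As the initial condition, the sensor has transmitted in all slots $k\le0$, and the packet of slot $0$ reached the estimator.

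Let $n_k$ and $n_k^e$ be the \emph{ages}, that is, the numbers of slots since the last reception at the estimator and at the eavesdropper. With $f(X)=AXA^\top+Q$, the traces of the two error covariances are $c(n_k)$ and $c(n_k^e)$ \cite{leong,lu}, where $c(n)=\tr f^n(\bar P)$. Since $\Sigma=f(\bar P)-\bar P\ge0$,
\begin{equation}\label{delta}
\Delta_n:=c(n+1)-c(n)=\tr\big(A^n\Sigma(A^n)^\top\big)\ge0 .
\end{equation}
So $c$ is nondecreasing and grows at most polynomially. Put $c_\infty=\lim_n c(n)\le\infty$ and $S(t)=\sum_{s=0}^{t-1}c(s)$.

We use independent random variables $K$, $G$, $G'$ with
\[
\PP(K=j+1)=\lambda(1-\lambda)^j,\qquad \PP(G=j)=\PP(G'=j)=\lambda_e\theta^j,\qquad j\in\mathbb N .
\]
Also, $B_l$ denotes the number of successes among the first $l$ of an independent sequence of Bernoulli$(\lambda)$ trials.

\subsection{Problem of interest}
For a policy $\pi$, define
\[
J(\pi)=\limsup_{T\to\infty}\frac1T\sum_{k=1}^T\E c(n_k),\qquad
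J^e(\pi)=\liminf_{T\to\infty}\frac1T\sum_{k=1}^T\E c(n^e_k).
\]
Both are smallest when the sensor always transmits. Their values are then $J_0=\E c(K-1)$ and $J_0^e=\E c(G)$. We therefore consider privacy levels $J_0^e\le b<c_\infty$.

\medskip
\noindent\textbf{\underline{Problem 1:}}
\[
J^\star(b)=\inf_\pi\ J(\pi)\qquad\text{s.t.}\quad J^e(\pi)\ge b .
\]

The estimator's receptions divide time into \emph{cycles}. Cycle $i$ has $t_i$ idle slots and $K_i$ transmissions, and the $K_i$ are independent copies of $K$. A policy is \emph{persistent} if every failed transmission is immediately followed by another transmission. Its idle slots then open the cycle, and we call $t_i$ the \emph{wait}.

The threshold policy of \cite{lu} transmits when $n_{k-1}\ge t$. It is the persistent policy with $t_i\equiv t$, and we denote its averages by $J(t)$ and $J^e(t)$. A \emph{randomized threshold} draws $t$ once, from a finitely supported law. Let $\Jth(b)\ge J^\star(b)$ be the value of Problem 1 restricted to randomized thresholds.

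\section{Expected error covariance at the eavesdropper}
We first need a state that describes the eavesdropper under an arbitrary schedule. Let $z_k(j)$ be the number of idle slots up to time $k$ that have been followed by at most $j$ transmissions, with $z_k(j)=0$ for $j<0$. This is a bounded nondecreasing function of $j$, and $z_0=0$. An idle slot adds one to $z(j)$ for every $j\ge0$, which we write as $z+1$. A transmission replaces $z$ by $Dz$, where
\[
(Dz)(j)=z(j-1)\le z(j).
\]
The number of transmissions since the last interception is distributed as $G$. Hence, given the schedule, $n_k^e$ is distributed as $G+z_k(G)$.

To an idle slot taken in state $z$ we assign the \emph{reward}
\begin{equation}\label{psi}
\psi(z)=\E c\big(1+G+G'+z(G)\big)-J_0^e ,
\end{equation}
which is nonnegative and nondecreasing in $z$. Let $u=(u_1,u_2,\dots)$ be finitely supported, with $u_m=0$ for $m\le0$. Denote by $F(z,u)$ the total reward obtained from state $z$ when $u_m$ idle slots are placed just before the $m$-th coming transmission.

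\begin{lemma}\label{lem:reward}
Let $Y(z)=\sum_{j\ge1}\theta^j\,\E[c(j+G+z(G))-c(j+G)]\ge0$.
\begin{itemize}
\item[(I)] Under every policy,
\begin{equation}\label{account}
\sum_{k=1}^T\big(\E c(n_k^e)-J_0^e\big)=\E\sum_{k=1}^T(1-\nu_k)\psi(z_{k-1})-\E Y(z_T).
\end{equation}
\item[(II)] With the convex nondecreasing functions $H_l(y)=\sum_{s=0}^{y-1}[c(l+s)-c(l)]$,
\begin{multline}\label{window}
F(z,u)=\psi(0)\sum_mu_m\\
+\sum_{l\ge1}\lambda_e^2\theta^{l-1}\sum_{m\in\mathbb Z}\Big[H_l\big(z(1-m)+u_m+\dots+u_{m+l-1}\big)-H_l\big(z(1-m)\big)\Big].
\end{multline}
In particular, the gain from raising any $u_m$ by one is nondecreasing in $(z,u)$.
\end{itemize}
\end{lemma}
The proof is in Appendix \ref{app:reward}. To apply the lemma to thresholds, define
\[
h(t)=\sum_{s=0}^{t-1}\big[\E c(K+s)-J_0\big],\qquad
\varphi(t)=\sum_{s=0}^{t-1}\big[\E c(1+G+G'+s+tB_G)-J_0^e\big].
\]

\begin{theorem}\label{thm:closed}
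For every threshold $t\in\mathbb N$:
\begin{itemize}
\item[(I)] The averages are
\[
J(t)=J_0+\frac{h(t)}{t+1/\lambda},\qquad J^e(t)=J_0^e+\frac{\varphi(t)}{t+1/\lambda}.
\]
Moreover, $J^e(t)$ is nondecreasing and tends to $c_\infty$.
\item[(II)] The stationary law of the eavesdropper's age has generating function
\[
\Omega_t(\zeta)=\frac{\lambda_e}{(\lambda t+1)(1-\theta\zeta)}
\left[1+\frac{\lambda\lambda_e(\zeta+\dots+\zeta^t)}{1-\theta(1-\lambda)\zeta-\theta\lambda\zeta^{t+1}}\right].
\]
\item[(III)] Let $\mathcal L(X,s)=(AXA^\top+sQ,\,s)$. Then $J^e(t)$ is the trace of the matrix component of $\Omega_t(\mathcal L)(\bar P,1)$.
\end{itemize}
\end{theorem}
See Appendix \ref{app:closed} for the proof. An equivalent formula for $J(t)$ and the monotonicity already appear in \cite{lu}. Item (III) evaluates the constraint through two finite linear systems. With it, the bisection of \cite{lu} returns the best threshold exactly.

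\section{Optimization over all causal policies}
A \emph{finite rule} is a deterministic policy that, for some $M$, has $t_i\le M$ for all $i$ and $t_i=0$ for $i>M$. We write $F=F(0,u)$ for its total reward. The next lemma shows that a bound on all policies need only be checked on persistent finite rules.

\begin{lemma}\label{lem:dual}
Let $\mu,\beta\ge0$. Put $g(0)=0$ and $g(t)=h(t)+\beta(t+1/\lambda)$ for $t\ge1$. Consider the inequality
\begin{equation}\label{line}
\mu\big(J^e(\pi)-J_0^e\big)\le J(\pi)-J_0+\beta ,
\end{equation}
with $0\cdot\infty=0$. The following are equivalent:
\begin{itemize}
\item[(I)] \eqref{line} holds for all policies;
\item[(II)] \eqref{line} holds for all persistent policies with bounded waits;
\item[(III)] $\mu\,\E F\le\E\sum_ig(t_i)$ for all persistent finite rules.
\end{itemize}
\end{lemma}

\begin{theorem}\label{thm:persistent}
For $J_0^e\le b<c_\infty$, restricting Problem 1 to persistent policies with bounded waits does not change its value.
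\end{theorem}
Both statements are proved in Appendix \ref{app:dual}. Thus the only freedom that thresholds give up is that of varying the wait from cycle to cycle. Our main theorem bounds the value of this freedom.

\begin{theorem}\label{thm:main}
For $J_0^e\le b<c_\infty$,
\begin{equation}\label{main}
\Jth\Big(J_0^e+\frac{b-J_0^e}{\Gamma}\Big)\le J^\star(b)\le\Jth(b),
\end{equation}
where one may take
\begin{itemize}
\item[(I)] $\Gamma=1$ if $\lambda=1$ or $\lambda_e=1$;
\item[(II)] $\Gamma=4/3$ if $A$ is normal, in particular if the plant is scalar;
\item[(III)] $\Gamma=435^{\,2n_s+2}$ for every $A$ with $\rho(A)\le1$.
\end{itemize}
\end{theorem}
The proof is in Appendix \ref{app:main}.

We next construct a policy that exploits varying waits. For the rest of this section let $\lambda,\lambda_e<1$. Given $K_i$, the eavesdropper misses all of cycle $i$ with probability $Z_i=\theta^{K_i}$. Define
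\[
q=\E Z_i=\frac{\lambda\theta}{1-(1-\lambda)\theta},\qquad
r=\sqrt{\E Z_i^2}=\sqrt{\frac{\lambda\theta^2}{1-(1-\lambda)\theta^2}},\qquad
\kappa(v)=\frac{1+v}{1-v}.
\]
Then $0<q<r<\theta$. For a gain $\gamma\in[1,1/r]$, put
\[
\mu(\gamma)=\frac{1+r^2-\gamma r^2-1/\gamma}{1-r^2}.
\]
This function increases from $0$ to $1/\kappa(r)$, so there is a unique $\gamma_0\in(1,1/r)$ with $\mu(\gamma_0)=1/\kappa(\theta)$. For $\gamma\in[\gamma_0,1/r]$, let $d$ be the nonnegative root of
\begin{equation}\label{d}
\lambda d^2+2d\,\frac{1-\gamma q}{1-q}=\gamma\big(\mu(\gamma)\kappa(\theta)-1\big),
\end{equation}
and put $\bar d=\max(d,1/2)$.

For $\gamma_0\le\gamma<1/r$, the persistent policy $\pi_\gamma$ stores one number,
\[
\xi_1=0,\qquad \xi_{i+1}=\theta^{K_i}(\xi_i+t_i).
\]
This is the eavesdropper's conditional mean age at the start of a cycle, minus $\theta/\lambda_e$. To choose $t_i$, write $(\gamma-1)\xi_i+\bar d=j+\epsilon$ with $j\ge1$ an integer and $-1/2\le\epsilon<1/2$. Take $t_i=j\pm1$ with probabilities $(\epsilon\pm1/2)^2/2$, and $t_i=j$ otherwise. Given the past, the wait has mean $(\gamma-1)\xi_i+\bar d$ and variance $1/4$. So the sensor waits longer when the eavesdropper is likely to be out of date.

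Appendix \ref{app:marginal} shows that the eavesdropper's average age under $\pi_\gamma$ is
\begin{equation}\label{L}
L(\gamma)=\frac\theta{\lambda_e}+\frac{(1-r^2)m_2+\kappa(\theta)(1-q)m_1}{2\big((1-q)m_1+1/\lambda\big)},
\end{equation}
where
\[
m_1=\frac{\bar d}{1-\gamma q},\qquad m_2=\frac{2\gamma q\bar dm_1+\bar d^2+1/4}{1-\gamma^2r^2}.
\]
The function $L$ is continuous and tends to infinity as $\gamma\uparrow1/r$.

Suppose that $\rho(A)=1$ and $\sup_n\|A^n\|<\infty$. The same appendix shows that there are $c_0\in\mathbb R$, $\sigma>0$ and $\delta\ge0$ with
\begin{equation}\label{linear}
c_0+\sigma n\le c(n)\le c_0+\sigma n+\delta,\qquad n\in\mathbb N.
\end{equation}
If $A$ is orthogonal, one may take $c_0=\tr\bar P$, $\sigma=\tr Q$ and $\delta=0$. Algorithm \ref{alg} tunes the gain to the privacy level.

\begin{algorithm}[h]
\caption{An adaptive policy for marginally stable plants}\label{alg}
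\begin{algorithmic}[1]
\State \textbf{Input} $c_0,\sigma,\lambda,\lambda_e,b$. Set $b_0=\max\{(b-c_0)/\sigma,\ \theta/\lambda_e\}$.
\If{$b_0\le L(\gamma_0)$}
\State With probability $\frac{b_0-\theta/\lambda_e}{L(\gamma_0)-\theta/\lambda_e}$ run $\pi_{\gamma_0}$; otherwise always transmit.
\Else
\State Find a root of $L(\gamma)=b_0$ in $(\gamma_0,1/r)$ by bisection, and run $\pi_\gamma$.
\EndIf
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:marginal}
Let $\rho(A)=1$, $\sup_n\|A^n\|<\infty$ and $\lambda,\lambda_e\in(0,1)$.
\begin{itemize}
\item[(I)] For every $b\ge J_0^e$, the policy $\pi$ of Algorithm \ref{alg} is feasible for Problem 1, and
\[
J(\pi)\le J^\star(b)+\frac{\lambda\sigma}{4}+2\delta .
\]
\item[(II)] As $b\to\infty$,
\[
J^\star(b)=\frac{1-r}{1+r}\,b+O(1),\qquad \Jth(b)=\frac{1-q}{1+q}\,b+O(1).
\]
The second formula also holds for the best deterministic threshold.
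\end{itemize}
\end{theorem}
Appendix \ref{app:marginal} contains the proof. Since $r>q$, the loss of the best threshold grows linearly in $b$. Finally, we show that Theorem \ref{thm:main} is sharp.

\begin{theorem}\label{thm:sharp}
\leavevmode
\begin{itemize}
\item[(I)] For each $\Gamma\in[1,4/3)$, inequality \eqref{main} fails for some scalar plant with $|A|<1$ and some $\lambda,\lambda_e,b$.
\item[(II)] Fix $\lambda,\lambda_e\in(0,1)$, and let $A$ be the Jordan block of size $n_s$ with eigenvalue $1$. If \eqref{main} holds for all $b\ge J_0^e$, then
\[
\Gamma\ge\Big(\frac{\ln q}{\ln r}\Big)^{2n_s-o(n_s)}\qquad\text{as } n_s\to\infty,
\]
where $\ln q/\ln r>1$.
\end{itemize}
\end{theorem}
The proof is in Appendix \ref{app:sharp}.

\begin{remark}
As in \cite{lu}, the constraint concerns an expected time average, and need not hold on each sample path. For large $b$, the policy $\pi_\gamma$ meets it through rare long waits: $m_2$ diverges while $m_1$ stays bounded.
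\end{remark}

\section{Numerical examples}
All values below are evaluated from the formulas above. In the setting of Theorem \ref{thm:marginal}, one unit of estimation error buys asymptotically $\kappa(q)$ units of eavesdropper error with thresholds, and $\kappa(r)$ units at the optimum.
\begin{center}
\begin{tabular}{cc|ccc}
$\lambda$&$\lambda_e$&$\kappa(q)$&$\kappa(r)$&$\kappa(r)/\kappa(q)$\\\hline
0.9&0.3&5.20&5.27&1.013\\
0.3&0.3&2.40&2.80&1.165\\
0.1&0.4&1.30&1.60&1.231\\
0.01&0.04&1.48&1.96&1.324
\end{tabular}
\end{center}
The last row is close to the extreme ratio $4/3$.

For a finite privacy level, take $A=1$, $\lambda=0.1$ and $\lambda_e=0.4$, and shift and scale the error so that $c(n)=n$. The gain $\gamma=4$ gives $d\approx3.99$, $J^e\approx11.77$ and $J\approx15.21$. By \eqref{lowerline} below, this is within $0.002$ of the optimum over all policies. The best deterministic threshold for the same level is $t=21$, with $J\approx16.45$.

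\section{Conclusion}
For plants with spectral radius at most one, we compared threshold scheduling with all causal policies. The problem reduces to choosing a wait after each delivery. Randomized thresholds lose at most a sharp factor $4/3$ in the eavesdropper's excess error for normal system matrices, and the worst-case factor in general is exponential in the dimension. For marginally stable plants with bounded powers and lossy links, an affine wait is optimal up to an additive constant. We have not determined the optimal waits for general strictly stable plants, or the base of the exponential.

\appendix
\section{Proof to Lemma \ref{lem:reward}}\label{app:reward}
\textbf{(I)} Put $e(z)=\E c(G+z(G))-J_0^e$. Since $G$ is memoryless,
\[
e(D^jz)=\theta^j\,\E[c(j+G+z(G))-c(j+G)],
\]
so $Y(z)=\sum_{j\ge1}e(D^jz)$. For a transmission this gives $e(Dz)+Y(Dz)-Y(z)=0$. For an idle slot it gives
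\[
e(z+1)+Y(z+1)-Y(z)=\sum_{j\ge0}(\theta^j-\theta^{j+1})\,\E c(1+j+G+z(G))-J_0^e=\psi(z).
\]
Summing over the slots and using $Y(0)=0$ proves \eqref{account}.

\textbf{(II)} Consider an idle slot counted in $u_{m_0}$. In \eqref{psi}, the pair $(G,G')$ selects the window of indices $[m_0-G,m_0+G']$. Each window $[m,m+l-1]$ containing $m_0$ is selected with probability $\lambda_e^2\theta^{l-1}$. The argument of $c$ is then $l+z(1-m)+s$, where $s$ is the number of earlier idle slots of $u$ in the window. Subtract $\psi(0)$ from the reward, and for each fixed window sum over its idle slots. This gives \eqref{window}. The last assertion follows from the convexity of $H_l$. \qed

\section{Proof to Theorem \ref{thm:closed}}\label{app:closed}
We begin with an averaging fact. Suppose that the mean length of the first $N$ cycles tends to a constant $\ell$ in probability. Let $X_i\ge0$ be uniformly integrable with $\E X_i\to\bar X$, and let $N_T\le T$ count the cycles completed by time $T$. Then
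\begin{equation}\label{average}
\frac1T\,\E\sum_{i\le N_T}X_i\to\frac{\bar X}{\ell},
\end{equation}
and the same holds with $N_T+1$. Indeed, $N_T/T\to1/\ell$ in probability. For any $\epsilon>0$, replacing the upper limit by $T/\ell$ changes the expectation by at most
\[
(2\epsilon T+2)\sup_i\E X_i+\sum_{i\le T+1}\E\big[X_i;\ |N_T-T/\ell|>\epsilon T\big],
\]
and the last sum is $o(T)$.

\textbf{(I)} The estimator's total error in cycle $i$ is $S(t+K_i)$. Since $\E S(K)=J_0/\lambda$, its mean is $h(t)+(t+1/\lambda)J_0$. This gives $J(t)$.

At the $(s+1)$-th idle slot of cycle $i$, the variable $z(G)$ is distributed as $s+t\min(i-1,B_G)$. So the mean reward of cycle $i$ tends to $\varphi(t)$. Under any persistent policy with waits at most $M$ we have $z_k(j)\le M(j+1)$, so the rewards and $Y(z_T)$ are bounded. Now \eqref{account} and \eqref{average} give $J^e(t)$. Both $t/(t+1/\lambda)$ and $\varphi(t)/t$ are nonnegative and nondecreasing, with limits $1$ and $c_\infty-J_0^e$.

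\textbf{(II)} The derivation of $J^e(t)$ applies to any nondecreasing $c$ of polynomial growth, including step functions. Hence the stationary age is distributed as $G$ with probability $1/(\lambda t+1)$. Otherwise it is distributed as $1+G+G'+s+tB_G$, with $s$ independent and uniform on $\{0,\dots,t-1\}$. The formula follows from
\[
\E\zeta^{G'}=\frac{\lambda_e}{1-\theta\zeta},\qquad
\E\zeta^{G+tB_G}=\frac{\lambda_e}{1-\theta\zeta(1-\lambda+\lambda\zeta^t)}.
\]

\textbf{(III)} We have $\mathcal L^n(\bar P,1)=(f^n(\bar P),1)$ and $\rho(\mathcal L)=1$. The function $\Omega_t$ has no pole in the closed unit disc, so $\mathcal L$ may be substituted into its power series. \qed

\section{Proof to Lemma \ref{lem:dual} and Theorem \ref{thm:persistent}}\label{app:dual}
Clearly (I) implies (II).

\medskip\noindent\textbf{(II) implies (III).}
Take a persistent finite rule whose waits are not all zero, since otherwise there is nothing to prove. Skip each cycle with $t_i=0$, drawing its $K_i$ from the seed instead, and repeat the resulting episode independently forever. This policy is persistent with bounded waits. An episode has mean length
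\[
\ell=\E\sum_i(t_i+1/\lambda)\mathbf 1\{t_i>0\}>0 .
\]
Deleting transmissions and adding earlier idle slots can only increase the state at each idle slot. So every episode earns at least its $F$. By \eqref{account} and the renewal reward theorem,
\begin{equation}\label{repeat}
J-J_0=\frac1\ell\,\E\sum_ih(t_i),\qquad J^e-J_0^e\ge\frac{\E F}{\ell}.
\end{equation}
Substituting into \eqref{line} gives (III).

\medskip\noindent\textbf{(III) implies (I).}
We first extend (III) to all finite rules, and then pass to time averages.

\emph{Step 1: a monotonicity property.} Fix $M$. Let $V_j(z)$ be the largest value of $\E[\mu F(z,u)-\sum_ig(t_i)]$ over persistent rules with waits at most $M$ in the first $j$ cycles and zero afterwards. Thus $V_0=0$. For fixed $j\ge1$, put $U(z)=\E V_{j-1}(D^Kz)$. Then
\begin{equation}\label{dp}
V_j(z)=\max_{0\le t\le M}\Big\{\mu\sum_{s=0}^{t-1}\psi(z+s)+U(z+t)-g(t)\Big\}.
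\end{equation}
We claim that $\chi(z)=\mu\psi(z)+U(z+1)-U(z)$ is nondecreasing in $z$.

Let $z\le z'$, and run two persistent rules with the same $K_1,K_2,\dots$. The first starts from $z$ with wait $1$, and the second from $z'$ with wait $0$. Each then acts optimally for $j-1$ cycles. Their idle vectors $u,u'$ are supported on the same cycle starts. So $u\wedge u'$ and $u\vee u'$ also come from persistent rules, whose first waits are $0$ and $1$. Since $u-u\wedge u'=u\vee u'-u'$, Lemma \ref{lem:reward}(II) gives
\[
F(z,u)+F(z',u')\le F(z,u\wedge u')+F(z',u\vee u').
\]
In every cycle the exchange preserves the sum of the two costs $g$. Taking expectations,
\[
\mu\psi(z)+U(z+1)+U(z')\le U(z)+\mu\psi(z')+U(z'+1),
\]
which is the claim.

\emph{Step 2: persistence loses nothing.} We show by induction on $j$ that $V_j(z)$ also bounds the value of every rule with at most $M$ idle slots in each of the first $j$ cycles and none afterwards. Let $\tilde z$ be the state after the first cycle. By induction, the later cycles yield at most $V_{j-1}(\tilde z)$.

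Follow the quantity that equals $U$ of the current state during the first cycle, and $V_{j-1}(\tilde z)$ at its end. Transmissions do not change its conditional mean, because
\[
U(z)=\lambda V_{j-1}(Dz)+(1-\lambda)U(Dz).
\]
Let $z^{(s)}$ be the state just before the $(s+1)$-th idle slot of the cycle. All values involved are bounded, so optional stopping bounds the value of the rule by
\[
U(z)+\E\Big[\sum_{s=0}^{t_1-1}\chi(z^{(s)})-g(t_1)\Big].
\]
Transmissions only decrease the state, so $z^{(s)}\le z+s$. By Step 1 we may replace $z^{(s)}$ by $z+s$. The sum then telescopes, and \eqref{dp} bounds the result by $V_j(z)$.

By (III), $V_M(0)\le0$. Hence the inequality in (III) holds for every finite rule.

\emph{Step 3: time averages.} Let $J(\pi)<\infty$. Follow $\pi$ up to time $T$, and always transmit afterwards. Given the seed, this is a finite rule. Let $\tau\le T+1$ be the index of the cycle containing slot $T+1$. The event $\{\tau\ge i\}$ is determined by the earlier cycles, and cycle $\tau$ ends at mean time $T+1/\lambda$. Thus
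\[
\E\sum_{i\le\tau}(t_i+1/\lambda)=T+1/\lambda .
\]
The estimator's error in cycle $i$ is $S(K_i)+\sum_{s<t_i}c(K_i+s)$. When the $(s+1)$-th idle slot is scheduled, the number of transmissions left in the cycle is distributed as $K$ and is at most $K_i$. Therefore
\[
\E\sum_{i\le\tau}h(t_i)\le\E\sum_{i\le\tau}\big[S(t_i+K_i)-(t_i+K_i)J_0\big].
\]
The part of cycle $\tau$ after time $T$ has mean error at most $c(0)+\sum_{j\ge1}(1-\lambda)^j\E c(n_T+j)$. This is $O(1+\E c(n_T))$, because $c(n+j)\le\|A^j\|^2c(n)+c(j)$. Combining these facts with \eqref{account} and Step 2,
\[
\mu\sum_{k=1}^T\big(\E c(n_k^e)-J_0^e\big)\le\mu\,\E F
\le\sum_{k=1}^T\big(\E c(n_k)-J_0\big)+\beta T+O\big(1+\E c(n_T)\big).
\]
There are infinitely many $T$ with $\E c(n_T)\le J(\pi)+1$. Dividing by $T$ and passing to the limit along them gives \eqref{line}. \qed

\medskip\noindent\textbf{Proof to Theorem \ref{thm:persistent}.}
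We give the argument in a form that also serves Theorem \ref{thm:main}. Let $\mathcal C$ be either the persistent policies with bounded waits or the randomized thresholds. Both classes are closed under an initial coin toss, so the restricted value $J^{\mathcal C}$ is convex and nondecreasing. By Theorem \ref{thm:closed}(I), it is finite on $(-\infty,c_\infty)$.

For $\Gamma\ge1$, put $b'=J_0^e+(b-J_0^e)/\Gamma$. Let $\mu\ge0$ be a subgradient of $J^{\mathcal C}$ at $b'$, and set
\[
\beta=\mu(b'-J_0^e)-\big(J^{\mathcal C}(b')-J_0\big).
\]
Then \eqref{line} holds on $\mathcal C$, and the threshold $0$ shows that $\beta\ge0$. If \eqref{line} holds for all policies with $\mu/\Gamma$ in place of $\mu$, then
\begin{equation}\label{support}
J^\star(b)\ge J_0+\frac\mu\Gamma(b-J_0^e)-\beta=J^{\mathcal C}(b').
\end{equation}
For the persistent class, Lemma \ref{lem:dual} supplies this hypothesis with $\Gamma=1$. \qed

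\section{Proof to Theorem \ref{thm:main}}\label{app:main}
Take $\mu,\beta$ as above for the class of randomized thresholds. By Theorem \ref{thm:closed}(I), $\mu\varphi(t)\le g(t)$ for all $t$. By Lemma \ref{lem:dual} and \eqref{support}, it suffices to prove that every persistent finite rule satisfies
\begin{equation}\label{goal}
\mu\,\E F\le\Gamma\,\E\sum_ig(t_i).
\end{equation}
In particular, it suffices to prove
\begin{equation}\label{goal2}
\E F\le\Gamma\,\E\sum_i\varphi(t_i).
\end{equation}

\subsection*{Item (I)}
Adding the Bernoulli trials one at a time gives
\[
\E H_l(tB_l)=\lambda\sum_{j=0}^{l-1}\sum_{s=0}^{t-1}\E[c(l+s+tB_j)-c(l)].
\]
Writing $\bar H_l(t)=\E H_l(tB_l)$, we obtain
\begin{equation}\label{phiwindow}
\varphi(t)=t\psi(0)+\frac1\lambda\sum_{l\ge1}\lambda_e^2\theta^{l-1}\bar H_l(t).
\end{equation}
We compare \eqref{window} with \eqref{phiwindow} separately for each $l$.

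Extend $H_l$ by linear interpolation and put $P_j=\PP(B_l\ge j)$. Choose weights $\alpha_1,\dots,\alpha_l>0$ with sum at most one. In a window of length $l$, number the cycle starts from the right, and let $t_{(j)}$ be their waits. Convexity and $H_l(0)=0$ give
\[
H_l\Big(\sum_jt_{(j)}\Big)\le\sum_j\alpha_jH_l\big(t_{(j)}/\alpha_j\big).
\]
In the window ending $v$ indices after the start of cycle $i$, that start has a rank distributed as $1+B_v$, independently of $t_i$. Since $\sum_{v=0}^{l-1}\PP(B_v=j-1)=P_j/\lambda$,
\begin{equation}\label{jensen}
\E\sum_mH_l(u_m+\dots+u_{m+l-1})\le\frac1\lambda\,\E\sum_i\sum_{j=1}^lP_j\alpha_jH_l(t_i/\alpha_j).
\end{equation}
For $\alpha_j=1/l$, the identities $\sum_jP_j=l\lambda$ and $\PP(B_l=l)=\lambda^l$ give
\begin{equation}\label{crude}
\sum_jP_j\alpha_jH_l(t/\alpha_j)=\lambda H_l(lt)\le\lambda^{1-l}\bar H_l(t).
\end{equation}
If $\lambda=1$, the factor is one for every $l$. If $\lambda_e=1$, only $l=1$ contributes. In both cases \eqref{goal2} holds with $\Gamma=1$.

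\subsection*{Item (II)}
For normal $A$, unitary diagonalization in \eqref{delta} writes $\Delta_n$ as a nonnegative combination of sequences $a^n$ with $a\in[0,1]$. Both $F$ and $\varphi$ are linear in $c$ and vanish for constant $c$. So it is enough to prove \eqref{goal2} for
\[
c(n)=c_a(n):=\sum_{s=0}^{n-1}a^s .
\]
Put $\eta=\E a^G\le1$ and $\xi(z)=\E[a^Gc(z(G))]/\eta$. Since $c(l+s)-c(l)=a^lc(s)$,
\[
\psi(z)=\psi(0)+a\eta^2\xi(z),\qquad \psi(0)\ge\eta\ge a\eta^2 .
\]
An idle slot maps $\xi$ to $a\xi+1$, and a transmission maps it to $\theta a\xi$. So a cycle that starts at $\xi$ with wait $t$ earns
\begin{equation}\label{cyclereward}
t\psi(0)+a\eta^2\big[S(t)+c(t)\xi\big]
\end{equation}
and ends at $(\theta a)^K(a^t\xi+c(t))$. If $\theta a=0$, then $F=\sum_i\varphi(t_i)$. Otherwise put $q_a=\E(\theta a)^K$ and $r_a=(\E(\theta a)^{2K})^{1/2}$, so that $0<q_a\le r_a<1$. Define
\[
\Phi(t,v)=t\psi(0)+a\eta^2\Big[S(t)+\frac{v\,c(t)^2}{1-va^t}\Big].
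\]
Under threshold $t$, the mean of $\xi$ at cycle starts tends to $q_ac(t)/(1-q_aa^t)$. Hence
\begin{equation}\label{phia}
\varphi(t)=\Phi(t,q_a).
\end{equation}

For an arbitrary persistent rule, we use the identity
\[
c(t)\xi+\frac{r_a}2\big(a^t\xi+c(t)\big)^2-\frac{\xi^2}{2r_a}
=\frac{r_ac(t)^2}{1-r_aa^t}-\frac{1-r_a^2a^{2t}}{2r_a}\Big(\xi-\frac{r_ac(t)}{1-r_aa^t}\Big)^2 .
\]
The second term on the left is the conditional mean of $\xi^2/(2r_a)$ at the next cycle start. Summing over the cycles from $\xi=0$ therefore gives
\[
\E F\le\E\sum_i\Phi(t_i,r_a).
\]

It remains to show that $\Phi(t,r_a)\le\frac43\Phi(t,q_a)$ for $t\ge1$. From $c(s+1)^2-c(s)^2\le2c(s)+1$ we get
\begin{equation}\label{csquare}
c(t)^2\le2S(t)+t .
\end{equation}
So the part of $\Phi(t,v)$ that does not depend on $v$ is at least $a\eta^2c(t)^2/2$. Consequently,
\[
\frac{\Phi(t,r_a)}{\Phi(t,q_a)}\le\frac{\frac12+\frac{r_a}{1-r_aa^t}}{\frac12+\frac{q_a}{1-q_aa^t}}
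=\exp\int_{1/r_a}^{1/q_a}\frac{2\,ds}{(s-a^t)(s+2-a^t)}\le\frac{\kappa(r_a)}{\kappa(q_a)},
\]
where the last step replaces $a^t$ by $1$. Put $v=1/r_a$. The geometric law of $K$ gives
\[
v^2-1=\frac{(\theta a)^{-2}-1}{\lambda}\ge2\,\frac{(\theta a)^{-1}-1}{\lambda}=2\Big(\frac1{q_a}-1\Big).
\]
Hence $\kappa(q_a)\ge(v^2+3)/(v^2-1)$, and
\[
\frac{\kappa(r_a)}{\kappa(q_a)}\le\frac{(v+1)^2}{v^2+3}=\frac43-\frac{(v-3)^2}{3(v^2+3)}\le\frac43 .
\]

\subsection*{Item (III)}
Write $n=n_s$ and $p=2n+2$.

\emph{Step 1: a growth bound.} We claim that, for every $l$,
\begin{equation}\label{growth}
H_l(vy)\le(40v)^pH_l(y)\qquad\text{for all real } v\ge1,\ y\ge2n .
\end{equation}
Put $\tilde c(s)=c(l+s)-c(l)$ and $k=\lfloor y/(2n)\rfloor$, so that $2nk\le y<4nk$. Let $W=\sum_{s=l}^{l+k-1}A^s\Sigma(A^s)^\top$, and define the seminorm $\|X\|_W^2=\tr(XWX^*)$ on complex matrices. By \eqref{delta}, $\tilde c(jk)=\sum_{i<j}\|A^{ik}\|_W^2$.

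Let $\zeta_1,\dots,\zeta_n$ be the eigenvalues of $A^k$, which have modulus at most one. Newton interpolation and the Cayley--Hamilton theorem give
\[
A^{ik}=\sum_{j=0}^{n-1}\omega_{ij}\prod_{s=1}^j(A^k-\zeta_sI).
\]
Here $\omega_{ij}$ is the sum of the $\binom ij$ monomials of degree $i-j$ in $\zeta_1,\dots,\zeta_{j+1}$. Let $\tau\ge1$ be an integer and $i<\tau n$. Then $A^{ik}$ is a combination of $I,A^k,\dots,A^{(n-1)k}$ whose coefficients have total modulus at most $\sum_{j<n}\binom{\tau n}j2^j\le(2e\tau)^n$. Therefore
\[
\tilde c(\tau nk)\le\tau n(2e\tau)^{2n}\,\tilde c(nk).
\]
Take $\tau=\lceil4v\rceil\le5v$. Since $H_l(y)=\int_0^y\tilde c(\lfloor s\rfloor)\,ds$, we have $H_l(y)\ge\frac y2\tilde c(nk)$ and $H_l(vy)\le vy\,\tilde c(\tau nk)$. Thus $H_l(vy)\le10n(10e)^{2n}v^pH_l(y)$, which implies \eqref{growth}.

\emph{Step 2: better weights in \eqref{jensen}.} Let $m\in\{1,\dots,l\}$ maximize $m^pP_m$, and put $s=m/(m+1)$. Binomial tail probabilities are log-concave, and $P_{m+1}\le s^pP_m$. Hence $P_j\le s^{p(j-m)}P_m$ for $j\ge m$. For $j<m$, log-concavity and the choice of $m$ give
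\[
P_j\le P_1\le P_m\Big(\frac{P_{m-1}}{P_m}\Big)^{m-1}\le P_m\Big(\frac m{m-1}\Big)^{p(m-1)}\le e^pP_m .
\]
Choose $\alpha_j=s^{(j-m)^+}/(2m)$, whose sum is at most one. If $mt\ge2n$, apply \eqref{growth} with $y=mt$ and $v=2s^{-(j-m)^+}$ to get
\begin{equation}\label{fine}
\sum_jP_j\alpha_jH_l(t/\alpha_j)\le(80e)^pP_mH_l(mt)\le(80e)^p\bar H_l(t).
\end{equation}
This also holds for $t=0$.

\emph{Step 3: the case $\lambda\ge1/2$.} For $l<8n$, the factor in \eqref{crude} is at most $2^{8n}\le(80e)^p$. For $l\ge8n$ we have $P_{\lceil l/2\rceil}\ge1/2$, so $m^p\ge(l/2)^p/2$ and $m\ge l/4\ge2n$. Then \eqref{fine} applies to every wait. Hence \eqref{goal2} holds with $\Gamma=(80e)^p$.

\emph{Step 4: the case $\lambda<1/2$.} Replace each positive wait $t_i$ by $\tilde t_i=\max(t_i,2n)$, and keep the zero waits. This does not decrease $F$, and \eqref{fine} applies to the new waits for every $l$. So
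\[
\mu\,\E F\le(80e)^p\,\E\sum_i\mu\varphi(\tilde t_i)\le(80e)^p\,\E\sum_ig(\tilde t_i).
\]
Now $\E\Delta_{K-1+j}\le(1-\lambda)^{-j}\E\Delta_{K-1}\le2^jh(1)$, and therefore
\[
h(2n)=\sum_{s=0}^{2n-1}\sum_{j=0}^s\E\Delta_{K-1+j}\le2^ph(1).
\]
Also $2n+1/\lambda\le2^p(1+1/\lambda)$. Thus $g(\tilde t_i)\le2^pg(t_i)$, and \eqref{goal} holds with $\Gamma=(160e)^p<435^p$. \qed

\section{Proof to Theorem \ref{thm:marginal}}\label{app:marginal}
We first verify \eqref{linear}. As $A$ has bounded powers, $A^n=\sum_j\zeta_j^n\Pi_j$ up to an exponentially small term, where the $\zeta_j$ are distinct and have modulus one. By \eqref{delta}, $\Delta_n$ is a constant $\sigma$ plus a sequence with bounded partial sums. Moreover $\sigma>0$, because $c(n)\ge\sum_{j<n}\tr(A^jQ(A^j)^\top)$, $Q>0$ and $\|A^j\|\ge1$.

In Steps 1 and 2 we take $c(n)=n$, so that $J$ and $J^e$ are average ages. Up to an affine change this is the scalar plant $A=1$, so Lemma \ref{lem:dual} applies. Here $h(t)=t(t+1)/2$, $\psi(0)=1/\lambda_e$ and $J_0^e=\theta/\lambda_e$. By \eqref{cyclereward} with $a=1$, a cycle that starts at $\xi$ earns
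\[
\Psi(\xi,t)=\tfrac12t^2+t\xi+\tfrac12\kappa(\theta)t
\]
and ends at $Z(\xi+t)$, where $Z=\theta^K$.

\emph{Step 1: a lower bound.} Fix $\gamma\in[\gamma_0,1/r]$. Put $\mu=\mu(\gamma)$, $\beta=\lambda d^2/(2\gamma)$ and
\[
V(\xi)=\frac{(\gamma-1)^2}{2\gamma(1-r^2)}\,\xi^2+\frac{(\gamma-1)d}{\gamma(1-q)}\,\xi .
\]
Then
\begin{equation}\label{square}
h(t)+\beta\Big(t+\frac1\lambda\Big)-\mu\Psi(\xi,t)+V(\xi)-\E V\big(Z(\xi+t)\big)=\frac{\big(t-(\gamma-1)\xi-d\big)^2}{2\gamma}.
\end{equation}
Indeed, the coefficients of $t^2$ and $t\xi$ agree because
\[
\mu+\frac{(\gamma-1)^2r^2}{\gamma(1-r^2)}=\frac{\gamma-1}{\gamma}.
\]
Those of $t$ agree by \eqref{d}, and the remaining ones agree by the definitions of $V$ and $\beta$.

It follows that $g(t)-\mu\Psi(\xi,t)\ge\E V(Z(\xi+t))-V(\xi)$ for $t\ge1$. The same holds for $t=0$, since $V$ is nondecreasing on $[0,\infty)$. Summing over the cycles from $\xi=0$ verifies Lemma \ref{lem:dual}(III). Hence every policy satisfies
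\begin{equation}\label{lowerline}
J-J_0\ge\mu(J^e-J_0^e)-\beta .
\end{equation}

\emph{Step 2: the policy $\pi_\gamma$.} Let $\gamma<1/r$. We have $\xi_i+t_i=\gamma\xi_i+\bar d+\epsilon_i$, where $|\epsilon_i|\le3/2$ and $\epsilon_i$ has conditional mean $0$ and variance $1/4$. Since $\gamma q<\gamma r<1$, the first two moments of $\xi_i+t_i$ converge to $m_1$ and $m_2$. Those of $\xi_i$ converge to $qm_1$ and $r^2m_2$.

Choose $s>2$ with $\gamma(\E Z^s)^{1/s}<1$. Minkowski's inequality bounds the $s$-th moments of $\xi_i$ and $t_i$ uniformly. So the cycle errors and rewards, which are quadratic, are uniformly integrable. Also, $\xi_{i+1}-\gamma q\xi_i-q\bar d$ is a martingale difference with bounded variance. Hence the empirical mean cycle length converges in probability to $\ell=(1-q)m_1+1/\lambda$. Finally,
\[
Y(z_T)\le\frac{\theta}{\lambda_e}\max_{i\le T+1}(\xi_i+t_i),
\]
whose mean is $O(\sqrt T)$.

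By \eqref{account} and \eqref{average}, both time averages converge and are given by limiting cycle means divided by $\ell$. Since $2\Psi=(\xi+t)^2-\xi^2+\kappa(\theta)t$, this proves \eqref{L}. In \eqref{square}, the expected $V$ terms cancel in the limit. The right side has mean $((\bar d-d)^2+1/4)/(2\gamma)\le1/4$. As $\ell\ge1/\lambda$,
\begin{equation}\label{upperline}
J-J_0\le\mu(J^e-J_0^e)-\beta+\lambda/4 .
\end{equation}
At $\gamma_0$ we have $\beta=0$, so \eqref{upperline} also holds for the mixture in Algorithm \ref{alg}.

\emph{Step 3: Item (I).} Return to the cost \eqref{linear}. Under $\pi$ the eavesdropper's average age is $b_0$, so $J^e(\pi)\ge c_0+\sigma b_0\ge b$. Under any feasible $\pi'$, that age is at least $(b-c_0-\delta)/\sigma$ and at least $\theta/\lambda_e$, hence at least $b_0-\delta/\sigma$.

Apply \eqref{lowerline} to $\pi'$ and \eqref{upperline} to $\pi$, with the same $\gamma$, and use $\mu\le1$. The estimator's average age under $\pi$ exceeds that under $\pi'$ by at most $\lambda/4+\delta/\sigma$. By \eqref{linear}, $J(\pi)\le J(\pi')+\lambda\sigma/4+2\delta$.

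\emph{Step 4: Item (II).} By \eqref{linear}, each average error differs from $\sigma$ times the average age by a bounded amount. Inequality \eqref{lowerline} at $\gamma=1/r$ gives $J^\star(b)\ge b/\kappa(r)-O(1)$. Inequality \eqref{upperline}, with $\mu\le1/\kappa(r)$ and $\beta\ge0$, gives the matching upper bound.

For $c(n)=n$, \eqref{phia} reads $\varphi(t)=\frac12\kappa(q)t^2+\frac12\kappa(\theta)t$. So for the actual cost, $J(t)=\sigma t/2+O(1)$ and $J^e(t)=\kappa(q)\sigma t/2+O(1)$, uniformly in $t$. This gives the formula for both deterministic and randomized thresholds. \qed

\section{Proof to Theorem \ref{thm:sharp}}\label{app:sharp}
\textbf{(I)} As $\lambda_e=4\lambda\to0$, we have $q\to1/5$ and $r\to1/3$, so $\kappa(r)/\kappa(q)\to4/3$. Fix links with $\kappa(r)/\kappa(q)>\Gamma$. Inequality \eqref{main} is invariant under increasing affine changes of $c$. For a scalar plant with $C\ne0$ we may therefore take $c=c_a$, where $a=A^2$.

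We have $\psi(0)\le1/\lambda_e$ and $q_a\le q$. So \eqref{phia} and \eqref{csquare} give
\[
\varphi(t)\le\kappa(q)S(t)+\Big(\frac1{\lambda_e}+\frac q{1-q}\Big)t .
\]
Also $J(t)\ge S(t)/(t+1/\lambda)$ and $0\le J_0^e\le\theta/\lambda_e$. Hence $J^e(t)\le\kappa(q)J(t)+M_1$, with $M_1$ independent of $a$ and $t$. The left side of \eqref{main} is thus at least $(b/\Gamma-M_1)/\kappa(q)$.

For $a=1$ and large $b$, Theorems \ref{thm:persistent} and \ref{thm:marginal} give a persistent policy with bounded waits, $J^e\ge b+1$ and $J\le b/\kappa(r)+M_2$, where $M_2$ is independent of $b$. Its ages have uniformly bounded second moments, and $0\le n-c_a(n)\le(1-a)n^2$. So for $a<1$ close enough to $1$, we have $b<c_\infty$ and the same policy shows that $J^\star(b)\le b/\kappa(r)+M_2$. Choosing first $b$ large and then $a$ close to $1$ violates \eqref{main}.

\medskip\noindent
\textbf{(II)} Put $p=2n_s$. Since $Q>0$, the function $c$ is a polynomial of degree $p-1$. Hence $S(t)\sim h(t)\sim\sigma't^p$ for some $\sigma'>0$. Moreover,
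\[
\varphi(t)\le\E S\big(1+G+G'+t(1+B_G)\big)\sim\sigma't^p\,\E(1+B_G)^p .
\]
For every $\epsilon>0$, it follows that $J^e(t)-(\E(1+B_G)^p+\epsilon)J(t)$ is bounded above in $t$. Therefore
\begin{equation}\label{jordanth}
\liminf_{b\to\infty}\frac{\Jth(b)}b\ge\frac1{\E(1+B_G)^p}.
\end{equation}

Fix $m\ge1$, and consider the persistent finite rule
\[
t_i=\Big\lceil t\prod_{j<i}(Z_j/r)^{2/p}\Big\rceil\quad(i\le m),\qquad t_i=0\quad(i>m).
\]
As $t\to\infty$, dominated convergence gives $\E\sum_ih(t_i)\sim m\sigma't^p$. Put $X=\sum_it_i$. Keeping only the event $G\ge K_1+\dots+K_{m-1}$ in \eqref{psi} gives
\[
F\ge Z_1\cdots Z_{m-1}S(X)-J_0^eX .
\]
By the inequality of arithmetic and geometric means, $X^p\ge(mt)^p\prod_{j<m}(Z_j/r)^{2(m-j)/m}$. Fatou's lemma now gives
\[
\liminf_{t\to\infty}\frac{\E F}{\sigma't^p}\ge m^pr^{m-1}\prod_{j=1}^{m-1}\E\big[(Z_j/r)^{1+2(m-j)/m}\big]\ge m^pr^{m-1}.
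\]
For the last step, note that the exponents for $j$ and $m-j$ add up to $4$. By the Cauchy--Schwarz inequality, the product of these two factors is at least $(\E[(Z_1/r)^2])^2=1$.

Repeat the rule as in \eqref{repeat}. Since $\ell=O(t)$ and $p\ge2$, this gives levels $b\to\infty$ along which $J^\star(b)\le(1+o(1))\,b/(m^{p-1}r^{m-1})$. Together with \eqref{main} and \eqref{jordanth},
\[
\Gamma\ge\frac{m^{p-1}r^{m-1}}{\E(1+B_G)^p}.
\]
Since $\PP(B_G\ge j)=q^j$, the variable $B_G$ is distributed as the integer part of an exponential variable with rate $\ln(1/q)$. Thus
\[
\big(\E(1+B_G)^p\big)^{1/p}\le1+\frac{(p!)^{1/p}}{\ln(1/q)}\sim\frac{p}{e\ln(1/q)}.
\]
Taking $m=\lceil p/\ln(1/r)\rceil$ gives $(m^{p-1}r^{m-1})^{1/p}\ge(1-o(1))\,p/(e\ln(1/r))$. Hence $\Gamma^{1/p}\ge\ln q/\ln r-o(1)$. \qed

\begin{thebibliography}{99}
\bibitem{lu} J. Lu, A. S. Leong and D. E. Quevedo. An event-triggered transmission scheduling strategy for remote state estimation in the presence of an eavesdropper. arXiv:1910.03759, 2019 (the version discussed here). See also: Optimal event-triggered transmission scheduling for privacy-preserving wireless state estimation. \emph{Int. J. Robust Nonlinear Control} 30(11):4205--4224, 2020.
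\bibitem{tsiamis} A. Tsiamis, K. Gatsis and G. J. Pappas. State estimation with secrecy against eavesdroppers. arXiv:1612.04942, 2016.
\bibitem{leong} A. S. Leong, D. E. Quevedo, D. Dolz and S. Dey. Transmission scheduling for remote state estimation over packet dropping links in the presence of an eavesdropper. \emph{IEEE Trans. Automat. Control} 64(9), 2019. Extended version: arXiv:1702.02785.
\bibitem{wang21} L. Wang et al. Optimal schedule of secure transmissions for remote state estimation against eavesdropping. \emph{IEEE Trans. Ind. Informat.}, 2021.
\bibitem{wang22} L. Wang, X. Cao, H. Zhang, C. Sun and W. X. Zheng. Transmission scheduling for privacy-optimal encryption against eavesdropping attacks on remote state estimation. \emph{Automatica}, 2022.
\bibitem{hacking} J. Lu et al. Stealthy hacking and secrecy of controlled state estimation systems with random dropouts. arXiv:2011.03745, 2020.
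\bibitem{chen} H. Chen, Q. Wang, P. Mohapatra and N. Pappas. Secure status updates under eavesdropping: age of information-based physical layer security metrics. arXiv:2002.07340, 2020.
\bibitem{crosara} L. Crosara, N. Laurenti and L. Badia. It is rude to ask a sensor its age-of-information: status updates against an eavesdropping node. arXiv:2306.08475, 2023.
\bibitem{li} B. Li and N. Pappas. Legitimate reconstruction advantage in wiretapped semantics-aware remote monitoring. arXiv:2610.21819, 2026.
\bibitem{coding} A. Tsiamis, K. Gatsis and G. J. Pappas. An information matrix approach for state secrecy. arXiv:1809.07312, 2018.
\bibitem{altman} E. Altman. \emph{Constrained Markov Decision Processes}. Chapman \& Hall/CRC, 1999.
\bibitem{topkis} D. M. Topkis. Minimizing a submodular function on a lattice. \emph{Oper. Res.} 26(2):305--321, 1978.
\bibitem{athans} M. Athans, R. Ku and S. B. Gershwin. The uncertainty threshold principle: some fundamental limitations of optimal decision making under dynamic uncertainty. \emph{IEEE Trans. Automat. Control} 22(3):491--495, 1977.
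\bibitem{gray} R. M. Gray and T. G. Stockham. Dithered quantizers. \emph{IEEE Trans. Inform. Theory} 39(3):805--812, 1993.
\bibitem{sun} Y. Sun, E. Uysal-Biyikoglu, R. D. Yates, C. E. Koksal and N. B. Shroff. Update or wait: how to keep your data fresh. \emph{IEEE Trans. Inform. Theory} 63(11):7492--7508, 2017.
\end{thebibliography}

\end{document}
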